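# Max-Sliced Temporal-Difference Learning Is Stable Exactly up to Discount One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-sliced divergences make the multivariate distributional Bellman operator a contraction whenever all discount matrices have norm at most $\bar L<1$. We ask which bound $\bar L$ keeps the resulting learning algorithm stable. For tabular one-sample temporal-difference (TD) learning with the max-sliced Wasserstein-2 loss, the answer is exactly $\bar L\le 1/2$. For every larger bound, there is an on-policy problem with zero rewards on which the value estimates grow exponentially, with high probability, from an open set of initializations. Under an ordinary scalar discount, the expected update can diverge for every $\gamma>1/2$, and in dimension three for every $\gamma>(\sqrt5-1)/2$. Uniform slicing, which is not contractive under matrix discounts, learns the correct values for every $\bar L<1$.

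## 1 Introduction

Multivariate distributional reinforcement learning compares predicted and bootstrapped laws of vector-valued returns. Debes and Tuytelaars (2026a) make this comparison through one-dimensional projections. They show that averaging over directions can destroy Bellman contraction under matrix discounts, and that maximizing over directions restores it under the norm-only condition $\bar L<1$. They also show that the maximization biases one-sample gradients.

A biased gradient might only displace the fixed point. It might also cancel the stability for which max-slicing was introduced. This suggests a question: *what is the norm-only stability criterion for the algorithm that is actually run?*

The answer comes from a blind spot. A max-sliced update corrects only the worst direction, so sampling noise in one direction hides smaller errors in the others. The noise can be as large as the target, which lets the critic rest at almost twice the size of its targets. We show that this doubling can be sustained around a cycle of states.

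**Contributions.** We prove that the threshold for max-sliced Wasserstein-2 TD is **exactly one half**. For expected updates, the same threshold holds under **scalar discounting**, and instability also occurs with the **max-sliced Cramér** loss. As a baseline, we show that **uniform slicing** of Wasserstein-2 is stable for every $\bar L<1$.

## 2 Background and Related Works

We fix a policy and work with the induced finite Markov reward process. Each state $s$ has finitely many outcomes $(r,\Gamma,s')$, consisting of a reward in $\mathbb R^d$, a discount matrix and a successor. The matrix may depend on the outcome, as in the general contraction theorem in the appendix of Debes and Tuytelaars (2026a). Termination corresponds to $\Gamma=0$.

We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean or Frobenius norm, and $\bar L=\max\|\Gamma\|<1$. The value function solves $V(s)=\mathbb E[r+\Gamma V(s')]$.

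### 2.1 Related works

**Contraction.** The max-sliced Wasserstein distance is due to Deshpande et al. (2019). Debes and Tuytelaars (2026b) brought max-slicing to value-gradient learning. The closest results to ours are Theorem 3 (contraction) and Proposition 6 (gradient bias) of Debes and Tuytelaars (2026a). Their later work (2026c) characterizes the kernels that give contraction. Bias of sample Wasserstein gradients goes back to Bellemare et al. (2017).

**Convergence and divergence.** Tabular quantile TD converges for scalar rewards (Rowland et al., 2024). For vector rewards, guarantees cover categorical methods (Wiltzer et al., 2024; Kaya and Hashemi, 2026). The classical divergence examples for discounted TD rely on function approximation (Baird, 1995; Tsitsiklis and Van Roy, 1997).

**Tools.** It is known that minimizers of averaged non-Euclidean distances can leave the convex hull of the data (Durier, 1997). Our examples exploit an effect of this kind. We also borrow stationary weighting from Tsitsiklis and Van Roy (1997), two-time-scale eigenvalue analysis from singular perturbation theory (Kokotović et al., 1986), and the classical Lyapunov–Malkin treatment of manifolds of equilibria.

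*Synthesis.* Earlier results on max-slicing concern the population operator or a single gradient. We know of no previous stability analysis of its learning dynamics.

## 3 Problem setting and algorithmic approach

The critic is a table of matrices $X(s)\in\mathbb R^{d\times N}$, whose columns are equally weighted particles. Its value estimate is $X(s)\mathbf 1/N$.

At step $k$, draw a state $s$ from a fixed law $\xi$ with full support, then draw one outcome. Form the target $Y=r\mathbf 1^\top+\Gamma X_k(s')$ and set

$$X_{k+1}(s)=X_k(s)+\alpha_kF(X_k(s),Y),\qquad F(X,Y)=\theta\theta^\top(Y\Pi-X).\tag{1}$$

Here $\theta$ is a unit vector, and the permutation matrix $\Pi$ matches the entries of $\theta^\top Y$ monotonically with those of $\theta^\top X$. This is a gradient step on $\frac N2\mathbf W_2^2$ between the projected laws, with the direction and the target frozen.

- **Max-sliced TD** chooses $\theta$ to maximize the projected distance. Ties may be broken arbitrarily.
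- **Uniformly sliced TD** draws $\theta$ uniformly and independently, or averages (1) over several such draws.

The step sizes are deterministic, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Sampling is *on-policy* when the chain is irreducible and $\xi$ is its stationary law. The *expected update* is $X\mapsto X+\alpha_k\bar F(X)$, where $\bar F(X)(s)=\xi(s)\,\mathbb E[F\mid s]$.

## 4 Theoretical results

We address three questions:

1. **Threshold:** for which $\bar L$ is max-sliced TD always stable?
2. **Scalar discounts:** does instability require matrices, or the Wasserstein loss?
3. **Uniform slicing:** does its lack of contraction cause instability?

### 4.1 Stability threshold

**Theorem 1 (Stability up to one half).** *If $\bar L\le1/2$, the iterates of max-sliced TD are almost surely bounded, for all $d$, $N$, $\xi$ and $X_0$. If all rewards vanish, then $X_k\to0$ almost surely.*

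**Theorem 2 (Divergence above one half).** *Let $L\in(1/2,1)$, and let $d$ and $N$ be large enough in terms of $L$. If $L\ge0.9$, any $d\ge3$ and $N\ge2$ suffice.*

*There are a process with zero rewards and $\bar L\le L$, a table $Z$, a state $s_0$ and constants $v,C>0$ with the following property. For every $\lambda>0$, every $X_0$ and every step-size sequence, on-policy max-sliced TD satisfies*

$$|X_k(s_0)\mathbf 1|\ \ge\ \frac\lambda C\exp\Big(v\sum_{j<k}\alpha_j\Big)\qquad\text{for all }k$$

*with probability at least $1-C\big(|X_0/\lambda-Z|^2+\sum_k\alpha_k^2\big)$.*

In Theorem 2 the true return law is $\delta_0$, which the critic represents exactly. Divergence occurs from initializations arbitrarily close to it, and smaller steps improve the probability bound. The proofs are in Appendices A and D.

### 4.2 Scalar discounts

For $d\ge3$, let $\gamma_d\in(1/2,1)$ solve $\gamma+\gamma^2+\dots+\gamma^{d-1}=1$. Then $\gamma_3\approx0.618$, $\gamma_4\approx0.544$, and $\gamma_d\downarrow1/2$.

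**Theorem 3 (Divergence under scalar discounting).** *Let $d\ge3$ and $\gamma\in(\gamma_d,1)$. For all large $N$, there are a process with zero rewards and $\Gamma\equiv\gamma I$, a table $Z$ with nonzero value estimates, and $v>0$, such that the on-policy expected max-sliced update started at $Z$ gives*

$$X_k=\prod_{j<k}(1+v\alpha_j)\,Z.$$

Instability persists when the base divergence has unbiased gradients. Replace $\frac N2\mathbf W_2^2$ by the Cramér loss, the squared $L^2$ distance between distribution functions, both in the choice of $\theta$ and in the gradient.

**Proposition 1 (Max-sliced Cramér).** *Let $d\ge2$ and $N\ge3$. For every $\gamma<1$ close enough to $1$, the conclusion of Theorem 3 holds for this loss, with $X_k=(1+v\sum_{j<k}\alpha_j)Z$.*

Both results are proved in Appendix C.

### 4.3 Uniform slicing

**Proposition 2 (Uniform slicing learns the values).** *For every $\bar L<1$, uniformly sliced TD satisfies $X_k(s)\to V(s)\mathbf 1^\top$ almost surely at every state.*

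The proof is in Appendix A. The result matches an observation of Debes and Tuytelaars (2026a): Wasserstein-2 critics lose the shape of the return law but retain its mean.

## 5 Discussion and open question

Our examples are worst-case constructions. Their state spaces are large, their basins of divergence may be narrow, and they assume exact maximization over directions. We do not determine the threshold in a fixed dimension, or for the Cramér and MMD losses.

Theorem 3 and Proposition 1 give divergent trajectories of the expected update, but we have not shown that these attract nearby trajectories. Can Theorem 2 be proved with a scalar discount?

## 6 Conclusion

For Wasserstein-2, contraction and stability rank the two slicing rules in opposite orders. Max-slicing contracts for every $\bar L<1$, yet its TD algorithm is guaranteed stable only up to $1/2$. Uniform slicing need not contract, yet its TD algorithm always finds the value function.

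## Appendix overview

**Stability** (Appendix A) proves the positive results. **Surrounding targets** (Appendix B) develops the local tools. **Scalar discounts** (Appendix C) builds a self-sustaining table. **Sampled divergence** (Appendix D) adds a mechanism that makes the growth attracting.

## A Stability

We use the following case of the theorem of Robbins and Siegmund (1971). Suppose a nonnegative adapted sequence satisfies

$$\mathbb E[\Phi_{k+1}\mid\mathcal F_k]\le\Phi_k-c\,\alpha_k\Phi_k+C\alpha_k^2(1+\Phi_k),\qquad c\ge0.\tag{2}$$

Then $\Phi_k$ converges almost surely, and the limit is $0$ if $c>0$. Let $P$ be the transition matrix. Given positive weights $\omega$, put $|X|_\omega^2=\sum_s\omega(s)|X(s)|^2/\xi(s)$.

### A.1 Proof of Theorem 1

**Step 1: one transition with zero reward.** Put $\rho=\|X(s)\|$, $\rho'=\|X(s')\|$ and $y=\|Y\|\le\rho'/2$. Let $a=\theta^\top X(s)$, $b=\theta^\top Y\Pi$ and $D=|b-a|$. Since $\theta$ is a maximizer,

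$$D\ge\big|\,|u^\top X(s)|-|u^\top Y|\,\big|\qquad\text{for every unit }u.\tag{3}$$

In particular $D\ge|\rho-y|$. Therefore

$$2\langle X(s),F\rangle=|b|^2-|a|^2-D^2\le2\rho y-\rho^2\le\rho\rho'-\rho^2\le\tfrac12(\rho'^2-\rho^2).\tag{4}$$

**Step 2: strictness on a recurrent class.** Average (4) under the stationary law of the class. The right side averages to zero. Suppose the left side does too, and that $X$ is not identically zero on the class. Then equality holds throughout (4) on every transition. This forces $\rho'=\rho>0$, $a=0$ and $|b|=y=D=\rho/2$.

Let $U(\cdot)$ denote the top left singular space. By (3), $U(X(s))\subseteq U(Y)$. The inclusion is strict, because $\theta\in U(Y)$ and $\theta^\top X(s)=0$.

Each singular value of $Y$ is at most half the corresponding one of $X(s')$, so $\dim U(Y)\le\dim U(X(s'))$. Hence $\dim U(X(s))$ increases strictly along every transition, which is impossible.

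The allowed choices of $(\theta,\Pi)$ have a closed graph. The largest possible average is thus upper semicontinuous in $X$, and it is homogeneous of degree two. By compactness it is at most $-c\sum_s|X(s)|^2$, summed over the class.

**Step 3: transient states and rewards.** Let $\omega$ equal the stationary law on each recurrent class. On the transient set $\mathcal T$, take $\omega^\top=\kappa\mathbf 1^\top(I-P_{\mathcal{TT}})^{-1}$. By (4), these states contribute at most

$$-\frac\kappa2\sum_{s\in\mathcal T}\|X(s)\|^2+C\kappa\sum_{s\notin\mathcal T}\|X(s)\|^2.$$

For small $\kappa$, the total is negative whenever $X\ne0$. Upper semicontinuity and homogeneity also hold jointly in $X$ and the list $\mathbf r$ of rewards. Compactness then gives

$$\sum_s\omega(s)\,\mathbb E\big[\langle X(s),F\rangle\mid s\big]\le-c|X|^2+C|\mathbf r|^2.$$

Choose $B$ so that the right side is nonpositive when $|X|_\omega\ge B$. The function $\Phi=(|X|_\omega-B)_+^2$ has a Lipschitz gradient, and $|F|\le C(1+|X|)$. So (2) holds with $c=0$. If $\mathbf r=0$, take $B=0$, and (2) holds with $c>0$. ∎

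### A.2 Proof of Proposition 2

Put $E(s)=X(s)-V(s)\mathbf 1^\top$ and $\delta=r+\Gamma V(s')-V(s)$. Then

$$F=\theta\theta^\top\big(\delta\mathbf 1^\top+\Gamma E(s')\Pi-E(s)\big).$$

Given $s$, the vector $\delta$ is centered and independent of $\theta$. Using $\mathbb E\,\theta\theta^\top=I/d$ and $2\langle a,b-a\rangle\le|b|^2-|a|^2$, we get

$$2d\,\mathbb E\big[\langle E(s),F\rangle\mid s\big]\le\bar L^2\,\mathbb E\big[|E(s')|^2\mid s\big]-|E(s)|^2.$$

With $\omega^\top=\mathbf 1^\top(I-\bar L^2P)^{-1}$, the weighted sum of the right sides is $-|E|^2$. Hence $\Phi=|E|_\omega^2$ satisfies (2) with $c>0$. ∎

## B Surrounding targets

From now on, rewards are zero and $\theta$ is a maximizer. "Decreasing" means strictly decreasing.

Call $(X,Y)$ **regular** if $Y-X$ has a simple positive top singular value, with a unit left singular vector $u$ such that $u^\top X$ and $u^\top Y$ are both decreasing. We call $u$ the direction of the pair. Regularity is an open condition.

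**Lemma B.1 (Operator-norm form).** *Let $\varphi(M)=\frac12\|M\|^2$. At a regular pair, with $M=Y-X$, the function $\varphi$ is smooth and*

$$F(X,Y)=uu^\top M=\nabla\varphi(M),\qquad\nabla^2\varphi(M)[\delta,\delta]\ge|u^\top\delta|^2.$$

*Proof.* For every $\theta$, optimality of the monotone matching gives $|\theta^\top(Y\Pi-X)|\le|\theta^\top M|\le\|M\|$. Both are equalities exactly when $\theta=\pm u$, and then $\Pi=I$. A simple positive singular value depends smoothly on the matrix. Finally, $\varphi(M+\delta)\ge\frac12|u^\top(M+\delta)|^2$, with equality at $\delta=0$. ∎

Fix a subspace $W\subseteq\mathbb R^N$, and let $\mathbb M$ be the space of $d\times N$ matrices with rows in $W$. Finitely many targets $Y_j\in\mathbb M$ **surround** $X\in\mathbb M$ if all pairs $(X,Y_j)$ are regular and $0$ is interior, within $\mathbb M$, to the convex hull of the $F(X,Y_j)$.

This property survives small perturbations and positive rescaling. It provides *balancing probabilities* $p_j>0$ with $\sum_jp_jF(X,Y_j)=0$. The directions of the pairs must span $\mathbb R^d$, so

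$$\sum_jp_j\nabla^2\varphi(Y_j-X)\ \text{ is positive definite on all of }\mathbb R^{d\times N}.\tag{5}$$

**Lemma B.2 (Balanced noise in one direction suffices).** *Let $X,Y_1,\dots,Y_m\in\mathbb M$. Suppose the pairs $(X,Y_j)$ are regular with a common direction $u$, and $\sum_jF(X,Y_j)=0$. Then every open subset of $\mathbb M$ containing the $Y_j$ contains targets that surround $X$.*

*Proof.* Write $Y_j-X=uw_j^\top+E_j$, where $u^\top E_j=0$, $E_jw_j=0$, $\|E_j\|<|w_j|$ and $\sum_jw_j=0$. For a unit vector $u'$ near $u$ and a small $x\in W$, put $w=w_j+x$ and

$$Y=X+u'w^\top+(I-u'u'^\top)E_j\big(I-ww^\top/|w|^2\big).$$

This target is near $Y_j$, the pair is regular, and $F(X,Y)=u'(w_j+x)^\top$. The average over $j$ is $u'x^\top$. Let $u'$ range over a basis of $\mathbb R^d$, and $x$ over a basis of $W$ and its negatives. The convex hull then contains a basis of $\mathbb M$ and its negatives. ∎

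**Lemma B.3 (From rest to growth).** *Consider an irreducible process and a table $Z$. Suppose that at each state the targets $\Gamma Z(s')$ surround $Z(s)$ and have balancing probabilities. For all small $v>0$, the probabilities can be changed by $O(v)$ so that $\bar F(Z)=vZ$ under on-policy sampling.*

*Proof.* The increments $F_j$ at $s$ affinely span $\mathbb M$. So there are numbers $q_j$ with $\sum_jq_j=0$ and $\sum_jq_jF_j=Z(s)$. Replace $p_j$ by $p_j+t_sq_j$, and let $\xi_t$ be the new stationary law. Then $\bar F(Z)(s)=t_s\xi_t(s)Z(s)$.

The map $t\mapsto(t_s\xi_t(s))_s$ has invertible derivative $\operatorname{diag}(\xi_0)$ at $0$. By the inverse function theorem, it takes the value $v\mathbf 1$ at some $t=O(v)$. ∎

## C Scalar discounts

Sorting restricts which noise can average to zero. The first lemma supplies centered noise that becomes decreasing after an arbitrarily small offset.

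**Lemma C.1 (Noise profiles).** *Fix $\ell\ge3$, $\zeta>0$ and an integer $m>1+\ell/\zeta^2$. For all large $N$, some subspace $W\subseteq\mathbb R^N$ of dimension $\ell m$ contains unit vectors $z$ and $w_{i,j}$, for $i\in\mathbb Z_\ell$ and $1\le j\le m$, such that:*

1. *vectors with different $i$ are orthogonal, and all are orthogonal to $z$;*
2. *$\sum_jw_{i,j}=0$ for each $i$;*
3. *$z$ and every $w_{i,j}+\zeta z$ are positive and decreasing.*

*Proof.* Given orthonormal vectors $c_{i,j}$, set

$$z=\frac1{\sqrt{\ell m}}\sum_{i,j}c_{i,j},\qquad w_{i,j}=\frac{c_{i,j}-\frac1m\sum_{j'}c_{i,j'}}{\sqrt{1-1/m}}.$$

Properties 1 and 2 follow. Since $\zeta/\sqrt{\ell m}>1/\sqrt{m(m-1)}$, all coefficients of the vectors in property 3 lie in some interval $[\eta,1/\eta]$ with $\eta>0$.

Split $\{1,\dots,N\}$ into $\ell m$ consecutive blocks, each more than $16\eta^{-4}$ times as long as the previous one. Support each $c_{i,j}$ on its own block, of length $n$ say, with decreasing entries between $1/(2\sqrt n)$ and $2/\sqrt n$. Every combination with coefficients in $[\eta,1/\eta]$ then decreases both within and between blocks. ∎

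**Lemma C.2 (A closed finite family).** *Let $3\le\ell\le d$ and $\gamma\in(\gamma_\ell,1)$. For all large $N$, there are:*

- *a subspace $W$ as in Lemma C.1, whose dimension depends only on $\ell$ and $\gamma$;*
- *a compact set $K\subset\mathbb M$ with nonempty interior;*
- *a finite set $\mathcal Z\subset\mathbb M$;*

*such that every $X\in K\cup\mathcal Z$ has $X\mathbf 1\ne0$ and is surrounded by members of $\gamma\mathcal Z$.*

*Proof.* **Step 1: a shift register.** Put $h=(1+\gamma+\dots+\gamma^{\ell-2})^{-1}$. The assumption on $\gamma$ says that $h<\gamma$. Define $\sigma_{\ell-1}=0$ and $\sigma_i=h+\gamma\sigma_{i+1}$, so that $\sigma_0=1$. Choose $\zeta>0$ with $h+2\zeta<\gamma$, and apply Lemma C.1.

Index $\ell$ coordinate vectors $e_i\in\mathbb R^d$ by $\mathbb Z_\ell$. For $t\in\mathbb Z_\ell$ and any choices $w_i\in\{w_{i,1},\dots,w_{i,m}\}$, define the *base pattern*

$$B=\sum_{i=0}^{\ell-2}\sigma_i\,e_{t-i}w_{t-i}^\top+\zeta(e_t+\gamma e_{t+1})z^\top.$$

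Row $t$ is positive, so $B\mathbf 1\ne0$. The pattern has $m$ *successors* $B'$, obtained by replacing $t$ with $t+1$, choosing $w_{t+1}$ freely, and keeping the other choices. For each of them,

$$\gamma B'-B=\gamma\,e_{t+1}w_{t+1}^\top-h\sum_{i=0}^{\ell-2}e_{t-i}w_{t-i}^\top+\zeta(\gamma^2e_{t+2}-e_t)z^\top.$$

The last two terms have total norm at most $h+2\zeta<\gamma$. They vanish in row $t+1$ and annihilate $w_{t+1}$. Row $t+1$ equals $\gamma\zeta z$ in $B$ and $\gamma(w_{t+1}+\zeta z)$ in $\gamma B'$.

Thus $(B,\gamma B')$ is regular, with direction $e_{t+1}$ and increment $\gamma e_{t+1}w_{t+1}^\top$. These increments sum to zero over the successors.

**Step 2: perturbations disappear in three steps.** For a small $\Delta\in\mathbb M$, pair $B+\Delta$ with the target $\gamma(B'+\Delta')$, where

$$\gamma\Delta'=\Delta-(I-e_{t+1}e_{t+1}^\top)\,\Delta\,(I-w_{t+1}w_{t+1}^\top).$$

The difference of the pair changes only by a small matrix that vanishes in row $t+1$ and annihilates $w_{t+1}$. So the pair remains regular, with the same direction and increment.

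Follow any three consecutive successors. Use orthonormal bases that begin with $e_{t+1},e_{t+2},e_{t+3}$ and with the three newly chosen profiles. Up to scaling, the $k$-th map $\Delta\mapsto\Delta'$ keeps only the entries in row $k$ or column $k$. No entry survives all three maps, so $\Delta'''=0$.

**Step 3: compactness.** For an open set $\Omega\subseteq\mathbb M$, let $\mathcal S(\Omega)$ be the open set of matrices $X$ with $X\mathbf 1\ne0$ that are surrounded by members of $\gamma\Omega$. Let $K$ be a small compact neighborhood of the base patterns, and let $\Omega$ be its interior.

Apply Lemma B.2 three times, working backwards from $\Delta'''=0$. It gives $B''+\Delta''\in\mathcal S(\Omega)$, then $B'+\Delta'\in\mathcal S^2(\Omega)$, and finally $K\subseteq\mathcal S^3(\Omega)$.

A surrounding family also serves all nearby matrices. So one finite set $\mathcal Z_2\subset\mathcal S^2(\Omega)$ serves all of $K$. In turn, a finite $\mathcal Z_1\subset\mathcal S(\Omega)$ serves $\mathcal Z_2$, and a finite $\mathcal Z_0\subset\Omega\subset K$ serves $\mathcal Z_1$. Take $\mathcal Z=\mathcal Z_0\cup\mathcal Z_1\cup\mathcal Z_2$. ∎

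### C.1 Proof of Theorem 3

Apply Lemma C.2 with $\ell=d$. Create one state for each member of $\mathcal Z$, with that member as its entry in $Z$. Give each state its surrounding targets with balancing probabilities, and restrict to a closed communicating class. Lemma B.3 yields $\bar F(Z)=vZ$. By homogeneity, $\bar F(\lambda Z)=v\lambda Z$ for all $\lambda>0$. ∎

### C.2 Proof of Proposition 1

Take $\mathbb M=\mathbb R^{d\times N}$. In this proof, a pair is regular if the Cramér increment is uniquely defined and continuous near it. Lemma B.3 holds with the same proof.

Let $K$ be a small closed ball with center $X^\circ$, all of whose members have distinct columns and nonzero mean. We claim that each $X\in K$ is surrounded by interior points of $K$. Let $g_1,\dots,g_N$ be the columns of $X-X^\circ$.

**Step 1: inward targets.** Choose a generic unit vector $\theta$. The entries of $\theta^\top X$ are then distinct, and no nonzero $g_i$ is parallel or orthogonal to $\theta$.

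Let $\sigma\in\{\pm1\}^N$ satisfy $\sigma_k\langle g_k,\theta\rangle\le0$ for some $k$. This excludes at most one sign vector $\sigma^*$. For $i\ne k$, choose $y_i$ with $\sigma_i\langle y_i,\theta\rangle>0$, and also with $\langle y_i,g_i\rangle<0$ if $g_i\ne0$.

Let $M$ have $k$-th column $\sigma_k\theta$ and other columns $\eta y_i$, where $\eta>0$. Either $X=X^\circ$ or $\langle M,X-X^\circ\rangle<0$. So $Y=X+\tau M$ is interior to $K$ for small $\tau>0$.

**Step 2: their increments.** For a direction $u$, let $I_i$ be the interval between the projections of the $i$-th columns of $X$ and $Y$. Then $N^2$ times the Cramér loss equals

$$\int\Big(\sum_i\pm\mathbf 1_{I_i}\Big)^2\le|I_k|+N^2\sum_{i\ne k}|I_i|\le\tau\big(|\langle u,\theta\rangle|+C\eta\big).$$

On a small cap around $\theta$, chosen independently of $\eta$, the intervals are disjoint when $\tau$ is small. There the integral equals $\tau\langle u,M\sigma\rangle$, which is at least $\tau$ at $u=\theta$.

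For small $\eta$, the maximizer is therefore $u=M\sigma/|M\sigma|$, uniquely up to sign. The same description holds for nearby pairs. The increment is $N^{-2}u\sigma^\top$, and $u\to\theta$ as $\eta\to0$.

**Step 3: conclusion.** The sign vectors other than $\pm\sigma^*$ form a symmetric set. They span $\mathbb R^N$ when $N\ge3$, since the vectors obtained by flipping one entry of $\sigma^*$ already do. Letting $\theta$ range over a generic basis proves the claim.

By compactness, one finite set $\mathcal Z\subset K$ surrounds every point of $K$. For $\gamma$ near $1$, each member of $\mathcal Z$ is still surrounded by members of $\gamma\mathcal Z$. Conclude as in C.1, noting that the increments are now homogeneous of degree zero. ∎

## D Sampled divergence

Let $\mathcal A\subseteq\mathbb M$ be the smallest set with two properties:

1. It contains every $Y$ with $\|Y\|\le L$.
2. It contains $\Gamma X$ whenever $\|\Gamma\|\le L$ and $X$ is surrounded by members of $\mathcal A$.

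Each member of $\mathcal A$ arises from finitely many applications of these rules.

**Lemma D.1 (Unlimited amplification).** *Under the hypotheses of Theorem 2, there is a subspace $W$ of dimension $r\le d$, containing a positive decreasing vector, for which $\mathcal A=\mathbb M$.*

*Proof.* **Large $d$ and $N$.** Choose $\ell$ and $\gamma$ with $\gamma_\ell<\gamma<L$, and apply Lemma C.2 with $d\ge r$. Add to $\mathcal Z$ a matrix $X^*\in K$ of rank $r$.

For small $\lambda$ we have $\lambda\gamma\mathcal Z\subset\mathcal A$. Whenever this inclusion holds, rule 2 gives $\lambda\Gamma\mathcal Z\subset\mathcal A$ for all $\|\Gamma\|\le L$. Taking $\Gamma=LI$ lets us multiply $\lambda$ by $L/\gamma>1$ indefinitely. The matrices $\lambda\Gamma X^*$ then exhaust $\mathbb M$.

**The case $L\ge0.9$.** Let $W$ be spanned by $o=\mathbf 1/\sqrt N$ and a decreasing unit vector $w\perp o$. Suppose the largest open operator-norm ball around $0$ in $\mathcal A$ has finite radius, and take that radius as the unit. Lemma B.2 applies, with direction $e_2$, to

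$$X_1=1.47\,e_1o^\top+0.5\,e_2w^\top,\qquad Y_\pm=0.99\,e_1o^\top+(0.5\pm0.49)\,e_2w^\top.$$

Hence $\mathcal A$ contains the open set $\{\Gamma X_1:\|\Gamma\|<0.9\}$. For small $\tau>0$, this set contains

$$Y'_\pm=(1.12\,e_1\pm0.69\,e_3)o^\top+(0.44\,e_2+\tau e_3)w^\top,$$

because $\sqrt{1.12^2+0.69^2}/1.47<0.895$ and $0.44/0.5=0.88$. Lemma B.2 applies again, with direction $e_3$, to these targets and

$$X_2=1.12\,e_1o^\top+(1.12\,e_2+\tau e_3)w^\top.$$

Both nonzero singular values of $X_2$ are at least $1.12$. So $\mathcal A$ contains the ball of radius $0.9\times1.12>1$, a contradiction. ∎

### D.1 Proof of Theorem 2

**Step 1: the process.** Choose $Z_0\in\mathbb M$ with $Z_0^\top Z_0=P_W$ and $Z_0Z_0^\top=P_E$. Here $E\subseteq\mathbb R^d$ has dimension $r$, and $P_W,P_E$ are orthogonal projections. Note that $Z_0\mathbf 1\ne0$.

Choose a basis $\mathcal U$ of $E$ consisting of pairwise non-orthogonal unit vectors $u$ with $u^\top Z_0$ decreasing. Any basis in a suitable small cap will do.

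Create $n$ identical *anchor* states, each with entry $Z_0$. With $p=1/(4r)$ and $\varepsilon>0$ small, each anchor has these outcomes:

- for each $u\in\mathcal U$, with probability $p$, a self-loop with $\Gamma_u=\varepsilon(2I-uu^\top)$;
- for each $u\in\mathcal U$, with probability $(1-\varepsilon)p$, the target $Z_0+uu^\top Z_0$;
- with the remaining probability, in balancing proportions, a fixed family of targets near $Z_0$ that surrounds it.

The last family comes from Lemma B.2, applied to $Z_0\pm\eta uu^\top Z_0$ with $\eta$ small. All these pairs are regular. The self-loop has increment $-(1-\varepsilon)uu^\top Z_0$, so the mean increment is zero.

The targets other than self-loops do not depend on $\varepsilon$, have norm greater than $L$, and lie in $\mathcal A$ by Lemma D.1. Unfold their derivations, creating one *relay* state with entry $X$ for each use of rule 2. Each relay has its surrounding targets as outcomes, with balancing probabilities.

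A target obtained by rule 2 is a transition to the corresponding relay. A target $Y$ obtained by rule 1 is a transition to a uniformly random anchor, with $\Gamma=YZ_0^\top$.

This defines an irreducible process with $\bar L\le L$, and a table $Z$ with $\bar F(Z)=0$. The relays form an acyclic graph. Their stationary masses do not depend on $n$, while each anchor has mass $\kappa\propto1/n$.

By Lemma B.1, $\bar F$ is smooth near $Z$ in the full space of tables. There it commutes with rescaling and with right multiplication by orthogonal matrices near $I$. So it vanishes near $Z$ on the orbit

$$\mathcal M=\{\lambda ZR:\lambda>0,\ R\in O(N)\}.$$

All entries of $Z$ have rows in $W$, the row space of $Z_0$. Hence $\mathcal M$ has the same dimension $q$ as

$$T=\{Z_0(A+cI):A^\top=-A,\ c\in\mathbb R\}.$$

**Step 2: the self-loops fix the anchor's shape.** For $\delta\in\mathbb R^{d\times N}$, put

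$$S(\delta)=\tfrac12P_E(\delta Z_0^\top+Z_0\delta^\top)P_E,\qquad b_u(\delta)=(I-uu^\top)S(\delta)u.$$

Let $J_u$ be the derivative of $X\mapsto F(X,\Gamma_uX)$ at $Z_0$. The maximizing direction is the top eigenvector of $(I-\Gamma_u)XX^\top(I-\Gamma_u)$. At $Z_0$, this matrix has eigenvalue $(1-\varepsilon)^2$ on $u$, eigenvalue $(1-2\varepsilon)^2$ on the rest of $E$, and eigenvalue $0$ on $E^\perp$.

First-order perturbation theory shows that the derivative of the top eigenvector along $\delta$ is $b_u/\varepsilon+O(|\delta|)$. Therefore

$$J_u\delta=-\varepsilon^{-1}(b_uu^\top+ub_u^\top)Z_0+O(|\delta|),$$

uniformly in small $\varepsilon$. Summing gives $p\sum_uJ_u=-Q/\varepsilon+O(1)$, where $Q$ is the positive semidefinite operator defined by

$$\langle\delta',Q\delta\rangle=2p\sum_u\langle b_u(\delta'),b_u(\delta)\rangle.$$

We have $Q\delta=0$ exactly when every $u\in\mathcal U$ is an eigenvector of $S(\delta)$. By the choice of $\mathcal U$, this means $S(\delta)=cP_E$. It follows that

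$$\ker Q=T\oplus T',\qquad T'=\{\delta:P_E\delta=0\}.$$

Indeed, $T$ and $T'$ lie in the kernel. Conversely, if $S(\delta)=cP_E$, then $P_E\delta=Z_0(A+cI)$ for the skew matrix $A=Z_0^\top\delta-(I-P_W)\delta^\top Z_0-cP_W$.

Next, $\langle\delta,J_u\delta\rangle\le0$ on $\ker Q$, for three reasons:

- On $T$, equivariance gives $J_u\delta=-(1-\varepsilon)uu^\top\delta$.
- On $T'$, the map $J_u$ equals $-(1-2\varepsilon)$ times a Hessian of the convex function $\varphi$.
- There are no cross terms, because $J_u$ commutes with left multiplication by the reflection $2P_E-I$.

**Step 3: the spectrum.** We use one elementary fact, which follows by splitting vectors along $\ker Q$ and its orthogonal complement.

> If operators $-Q/\varepsilon+O(1)$ have quadratic form at most $-c|\delta|^2$ on $\ker Q$, with $c>0$ fixed, then their quadratic form is negative definite for small $\varepsilon$.

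Let $J_{aa}$ be the derivative of an anchor's conditional mean increment with respect to its own entry. By Step 2, (5) and convexity of $\varphi$, the fact applies to $J_{aa}$. So $J_{aa}$ is *Hurwitz*: all its eigenvalues have negative real part.

The Jacobian of $\bar F$ at $Z$ has two complementary invariant subspaces. On the first, only anchors are perturbed, and their perturbations sum to zero. There the Jacobian acts by $\kappa J_{aa}$. On the second, all anchors are perturbed equally. There it has the anchor–relay block form

$$J=\begin{pmatrix}\kappa J_{aa}&\kappa J_{ar}\\J_{ra}&J_{rr}\end{pmatrix}.$$

The block $J_{rr}$ is Hurwitz, since it is block triangular and (5) applies to its diagonal blocks.

Consider $G=J_{aa}-J_{ar}J_{rr}^{-1}J_{ra}$. It does not depend on $n$. Its second term is bounded uniformly in $\varepsilon$, because the relay masses cancel in $J_{rr}^{-1}J_{ra}$.

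Tangent vectors of $\mathcal M$ lie in $\ker J$, so $G$ vanishes on $T$. Transitions from relays to anchors use $\Gamma=YZ_0^\top$, so $J_{ra}$ vanishes on $T'$. The fact therefore applies to the compression of $G$ to $T^\perp$. Fix $\varepsilon$ small. Then all but $q$ eigenvalues of $G$ have negative real part.

Now let $n\to\infty$, so that $\kappa\to0$. All but $dN$ eigenvalues of $J$ tend to those of $J_{rr}$. Moreover, locally uniformly in $\mu$,

$$\kappa^{-dN}\det(\kappa\mu I-J)\longrightarrow\det(-J_{rr})\det(\mu I-G).$$

The remaining eigenvalues are thus $\kappa(\mu+o(1))$, with $\mu$ ranging over the eigenvalues of $G$. Fix $n$ large. Then all but $q$ eigenvalues of the full Jacobian have negative real part.

Finally, apply Lemma B.3 with a small $v>0$, and put $f(X)=\bar F(X)-vX$. This field vanishes on $\mathcal M$ near $Z$. By continuity, all but $q$ eigenvalues of $Df(Z)$ still have negative real part.

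**Step 4: a Lyapunov function.** Choose smooth coordinates $(x,y)$ centered at $Z$ in which $\mathcal M=\{y=0\}$. The field takes the form

$$\dot x=A(x)y+O(|y|^2),\qquad\dot y=B(x)y+O(|y|^2),$$

with $B(0)$ Hurwitz. Replacing $x$ by $x-A(x)B(x)^{-1}y$ makes $\dot x=O(|y|^2)$.

Let $H\succ0$ solve $HB(0)+B(0)^\top H=-I$, and put $\Phi=|x|^2+y^\top Hy$. On some ball of radius $2\rho$ around $Z$, the function $\Phi$ is smooth and comparable to $|X-Z|^2$, and

$$\langle\nabla\Phi,f\rangle\le C|x||y|^2-\tfrac12|y|^2\le0.$$

Let $s_0$ be an anchor. Shrink $\rho$ so that, on this ball, all pairs are regular and $|X(s_0)\mathbf 1|$ is bounded away from zero.

**Step 5: sampling noise.** Put $\lambda_k=\lambda\prod_{j<k}(1+v\alpha_j)$ and $\hat X_k=X_k/\lambda_k$. By homogeneity, while $\hat X_k$ is in the ball,

$$\hat X_{k+1}=\hat X_k+\frac{\alpha_k}{1+v\alpha_k}\big(f(\hat X_k)+\nu_k\big),$$

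where the $\nu_k$ are bounded martingale differences.

We may assume that $|\hat X_0-Z|^2+\sum\alpha_k^2$ is small, since otherwise the claim is vacuous for large $C$. Each step then has length at most $\rho$. Let $\tau$ be the first time at which $|\hat X_k-Z|>\rho$. By Taylor's formula,

$$\Phi(\hat X_{k\wedge\tau})+C\sum_{j\ge k}\alpha_j^2$$

is a nonnegative supermartingale. The maximal inequality gives

$$\Pr(\tau<\infty)\le C'\Big(|\hat X_0-Z|^2+\sum_k\alpha_k^2\Big).$$

On the event $\tau=\infty$, we have $|X_k(s_0)\mathbf 1|\ge c\lambda_k$ for all $k$. Since $\log(1+t)\ge t-t^2/2$ for $t\ge0$, we also have $\lambda_k\ge c'\lambda\exp(v\sum_{j<k}\alpha_j)$. ∎
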